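# A Short Analysis of Grossone-Based Negative Curvature Directions in Large-Scale Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the negative curvature direction that De Leone, Fasano, Roma and Sergeyev extract from a conjugate gradient (CG) method equipped with the numeral *grossone*. Their main result states that this direction is bounded, satisfies the Moré–Sorensen conditions and needs only two stored vectors. It assumes $n$ inner iterations with a fixed stopping tolerance, an exact factorization of the Hessian, iterates in a compact level set, and nondegenerate stationary limit points. We give a short proof under the same hypotheses. The CG recurrence cancels the triangular factor that defines the direction, so no linear system has to be solved, and explicit bounds follow from the Cauchy–Schwarz inequality. These hypotheses can hold at only finitely many iterates. We show that the result fails if the tolerance tends to zero, and that one shifted power step applied to the direction restores it.

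## 1 Introduction

We are concerned with minimizing a smooth nonconvex function $f:\mathbb{R}^n\to\mathbb{R}$, for large $n$, by truncated Newton methods. Since the work of McCormick [1] and of Moré and Sorensen [2], such methods have been steered toward second-order critical points by adding a *negative curvature* direction $d_j$ at each iterate $x_j$.

In [3,4] this direction comes from the Krylov method applied to Newton's equation, at the price of storing or regenerating a basis. Fasano and Roma [5] reduced the storage to four vectors. De Leone, Fasano, Roma and Sergeyev [6] reduced it to two, using the method $\mathrm{CG}_{①}$ of [7], where ① denotes grossone. Later work [8] constructs a direction from the SYMMBK algorithm instead.

The main result of [6] is its Proposition 5.1, and the proof given there is the only one we know. It uses a lemma inherited from [2,5], estimates for a $2\times2$ pivot, a determinant computation, a reduction to a single breakdown, and four subcases, three of them solved by back substitution. Our proof differs as follows:

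- one matrix identity replaces the determinant and all the back substitutions, for any number of breakdowns;
- the length and curvature of $d_j$ are bounded directly, so the lemma from [2,5] is not needed;
- no auxiliary result of [6] is used. We keep only its definitions and hypotheses, which include the existence of the factorization.

The ingredients have a long history. Passing from orthogonal to conjugate vectors through a triangular factor is the classical link between the Lanczos process and the CG [9] (see also [10, Sect. 3.2], and [8] for work with $2\times2$ pivots). Identity (9) below is due to Hestenes and Stiefel [11]. Two-dimensional steps at a breakdown go back to Luenberger [12], and the block factorization is that of the planar method in [13]. The formulas (7) appear in [5,6], partly in less reduced form. Iterative improvement of a negative curvature direction, which we use in Sect. 5, is also an established idea [14].

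Sections 2 and 3 set out the hypotheses and define the direction. Section 4 contains the whole proof. Section 5, which that proof does not need, treats vanishing tolerances, and Sect. 6 concludes.

We work in exact arithmetic. The symbol $\|\cdot\|$ denotes the Euclidean norm, $e_m$ the $m$th coordinate vector, $\lambda[A]$ any eigenvalue of $A$, and $\lambda_{\min}[A]$ the smallest one.

## 2 Requirements on Negative Curvature Directions

Write $A_j=\nabla^2f(x_j)$, and let $J$ be the set of indices at which a direction is computed. The goal is the following property, taken from [2] and numbered as in [6].

**Assumption 2.1** The directions $\{d_j\}_{j\in J}$ are bounded, and

(a) $\nabla f(x_j)^Td_j\le0$ and $d_j^TA_jd_j\le0$ for every $j\in J$;

(b) if $d_j^TA_jd_j\to0$ along $J$, then $\min\{0,\lambda_{\min}[A_j]\}\to0$ along $J$.

On the outer iteration we impose the next hypothesis.

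**Assumption 2.2** The function $f$ is of class $C^2$, the level set $\{x:f(x)\le f(x_0)\}$ is compact and contains $\{x_j\}$, and $\nabla^2f$ is nonsingular at every limit point of $\{x_j\}$.

This is assumed in [6], where it is tacit that the iterates stay in the level set, and where the limit points are also required to be stationary.

Suppose that Assumption 2.2 holds and that $A_j$ is nonsingular for all $j\in J$. Then the Hessian is nonsingular on the compact closure of $\{x_j:j\in J\}$. By continuity, there are positive constants $G,\sigma,M$ such that

$$
\|\nabla f(x_j)\|\le G,\qquad \sigma\le|\lambda[A_j]|\le M\qquad(j\in J). \tag{1}
$$

## 3 The Factorization That Defines the Direction

This section restates the construction in [6]. Fix $j$ and put $A=A_j$, $b=-\nabla f(x_j)$. Starting from $r_1=p_1=b$, the method $\mathrm{CG}_{①}$ performs the CG updates

$$
\alpha_i=\frac{r_i^Tp_i}{p_i^TAp_i},\qquad r_{i+1}=r_i-\alpha_iAp_i,\qquad
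\frac{p_{i+1}}{\|r_{i+1}\|^2}=\frac{r_{i+1}}{\|r_{i+1}\|^2}+\frac{p_i}{\|r_i\|^2},
$$

and stops when the residual has norm less than $\varepsilon>0$. Pivots are checked either by the *exact test* $p_i^TAp_i\ne0$ or by the *threshold test* $|p_i^TAp_i|\ge\eta\|p_i\|^2$, with $\eta>0$.

If the test fails at step $k$, the pivot is replaced by an infinitesimal. We then call $k$ a *breakdown* step and $k+1$ an *auxiliary* step. All other steps are *regular*. Regular and breakdown steps together are the *main* steps, and $i'$ denotes the main step preceding a main step $i>1$.

As in [6], infinitesimal parts are discarded. The residual $\rho$ at an auxiliary step is infinite, so its contribution $\rho/\|\rho\|^2$ to the last update is infinitesimal. The main steps therefore obey

$$
\frac{p_i}{\|r_i\|^2}=\frac{r_i}{\|r_i\|^2}+\frac{p_{i'}}{\|r_{i'}\|^2}. \tag{2}
$$

At an auxiliary step, the symbol $r_{k+1}$ is reassigned to the finite vector $Ap_k$. From here on all quantities are real. Define three matrices:

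- $R$ has the columns $q_i=r_i/\|r_i\|$;
- $L$ is unit lower triangular, and its only nonzero off-diagonal entries are $L_{ii'}=-\|r_i\|/\|r_{i'}\|$, for the main steps $i>1$;
- $B$ is block diagonal, with the nonzero entry $1/\alpha_i$ for each regular step $i$ and, for each breakdown $k$, the block

$$
\begin{pmatrix}0&\gamma\\ \gamma&\tau\end{pmatrix},\qquad
\gamma=\frac{\|Ap_k\|}{\|r_k\|}>0,\qquad \tau=q_{k+1}^TAq_{k+1}.
$$

We call the run *complete* if $n$ steps are performed, $R$ is orthogonal, and

$$
R^TAR=LBL^T. \tag{3}
$$

Completeness is a hypothesis of [6, Proposition 5.1]. It implies that $A$ is nonsingular and that $\|r_i\|\ge\varepsilon$ at every main step.

A $2\times2$ block of $B$ has eigenvalues $a>0>-c$, with $ac=\gamma^2$ and $a-c=\tau$. Its orthogonal eigenvector matrix, and the scaling chosen in [6], are

$$
V=\frac1{\sqrt{a+c}}\begin{pmatrix}\sqrt c&\sqrt a\\ \sqrt a&-\sqrt c\end{pmatrix},\qquad
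C=\operatorname{diag}\left(\frac1{\|r_k\|\sqrt a},\ \frac{\|Ap_k\|}{\sqrt c}\right). \tag{4}
$$

Let $F$ be block diagonal, with the entry $1$ for each regular step and the block $VC$ for each breakdown. The factors in [6, (28)] are

$$
\hat L=LF^{-T},\qquad \hat D=F^TBF, \tag{5}
$$

so that (3) is the same as $R^TAR=\hat L\hat D\hat L^T$. The matrix $\hat D$ is diagonal. Its entries are $1/\alpha_i$ at a regular step, $1/\|r_k\|^2$ at a breakdown $k$, and $-\|Ap_k\|^2$ at the auxiliary step $k+1$.

Finally, let $\hat D_{mm}$ be a smallest diagonal entry, with eigenvector $e_m$. The direction of [6] is

$$
d=R\hat y,\qquad\text{where}\quad \hat L^T\hat y=e_m. \tag{6}
$$

## 4 The Short Proof

We first treat a single iterate.

**Lemma 4.1** *Let the run be complete, and let $A$ have a negative eigenvalue.*

(i) *The step $m$ is regular or auxiliary, and respectively*

$$
d=\frac{p_m}{\|r_m\|}\qquad\text{or}\qquad d=\frac{a\,p_k-Ap_k}{\sqrt{a+c}}\quad(m=k+1). \tag{7}
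$$

*Moreover, $b^Td>0$ and $d^TAd<0$. Computing $d$ requires at most two stored vectors besides those of the solver.*

(ii) *Let $G,\sigma,M,\eta>0$ satisfy $\|b\|\le G$, $\sigma\le|\lambda[A]|\le M$, and $|p_i^TAp_i|\ge\eta\|p_i\|^2$ at every regular step. Then*

$$
\|d\|\le\max\left\{\frac M\eta,\ \sqrt{2M}\,\frac{GM^2}{\sigma^2}\right\},\qquad
d^TAd\le-\min\{\eta,\ \sigma^2\varepsilon^2\}.
$$

**Proof** Let $W$ have the columns $w_i=p_i/\|r_i\|$ at main steps and $w_i=q_i$ at auxiliary steps. Multiplied by $\|r_i\|$, the recurrence (2) reads $q_i=w_i+L_{ii'}w_{i'}$. Since also $q_1=w_1$, we have $R=WL^T$. Substituting into (3) and (6) cancels $L$:

$$
W^TAW=B,\qquad d=WFe_m,\qquad d^TAd=\hat D_{mm}. \tag{8}
$$

(i) Since $\hat D$ is congruent to $A$, we have $\hat D_{mm}<0$, so $m$ is not a breakdown step. Reading off column $m$ of $WF$ from (4), with $\|Ap_k\|=\sqrt{ac}\,\|r_k\|$, gives (7).

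The vectors $r_i$ are mutually orthogonal and $b=r_1$. Induction on (2) therefore gives, at every main step,

$$
b^Tp_i=r_i^Tp_i=\|r_i\|^2. \tag{9}
$$

Also $b^TAp_k=r_1^Tr_{k+1}=0$ at a breakdown. Hence $b^Td>0$ in both cases of (7).

For the storage, it suffices to keep the vector $p_m$ or the pair $p_k,Ap_k$, with the scalars in (7), for the smallest entry of $\hat D$ met so far.

(ii) Let $i$ be a main step. By (9), $\|p_i\|\ge\|r_i\|$. Moreover, $q_i-w_i$ is zero or a multiple of $w_{i'}$, and $i'$ belongs to an earlier block of $B$. Thus (8) gives

$$
q_i^TAw_l=B_{il}\qquad(l\ge i). \tag{10}
$$

If $m$ is regular, then $d=w_m$ has norm at least $1$, and (10) yields

$$
\eta\le\eta\|d\|^2\le|d^TAd|=|q_m^TAd|\le M\|d\|.
$$

Hence $\|d\|\le M/\eta$ and $d^TAd\le-\eta$.

If $m=k+1$, then $d^TAd=-\|Ap_k\|^2\le-\sigma^2\varepsilon^2$, because $\|p_k\|\ge\|r_k\|\ge\varepsilon$. By (10) and (9),

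$$
\sigma\|w_k\|\le\|Aw_k\|=\gamma=q_k^TAq_{k+1}\le M,\qquad
\|p_k\|=(b^Tw_k)\,\|w_k\|\le\frac{GM^2}{\sigma^2}.
$$

Finally, $p_k^TAp_k=0$ by (8), and $a\le\gamma+|\tau|\le2M$. So (7) gives

$$
\|d\|^2=\frac{a^2\|p_k\|^2+ac\|r_k\|^2}{a+c}\le a\|p_k\|^2\le2M\|p_k\|^2. \qquad\square
$$

Case $(\alpha)$ of the next statement is Proposition 5.1 of [6].

**Proposition 4.1** *Let Assumption 2.2 hold, and let $\mathrm{CG}_{①}$ use a fixed tolerance $\varepsilon>0$. Let $J$ be the set of indices at which the run is complete and $A_j$ has a negative eigenvalue. Suppose that at least one of the following holds:*

*$(\alpha)$ every limit point of $\{x_j\}$ is stationary, and either pivot test is used;*

*$(\beta)$ the threshold test is used with a fixed $\eta>0$.*

*Then the directions $\{d_j\}_{j\in J}$ given by (6) are bounded and satisfy Assumption 2.1. Each requires at most two stored vectors besides those of the solver.*

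**Proof** Lemma 4.1(i) gives condition (a) and the storage claim.

In Lemma 4.1(ii), the constants $G,\sigma,M$ of (1) serve for all $j\in J$. A single $\eta$ also serves. In case $(\beta)$ it is the threshold. In case $(\alpha)$, compactness gives $\nabla f(x_j)\to0$, whereas $\|\nabla f(x_j)\|\ge\varepsilon$ on $J$. So $J$ is finite, and we choose $\eta>0$ below the finitely many positive ratios $|p_i^TAp_i|/\|p_i\|^2$ of the regular steps.

The directions are therefore bounded. With $\kappa=\min\{\eta,\sigma^2\varepsilon^2\}$, they satisfy

$$
d_j^TA_jd_j\le-\kappa\le\frac{\kappa}{M}\,\lambda_{\min}[A_j]<0\qquad(j\in J),
$$

which implies (b). $\square$

**Observation 4.1** The hypotheses of [6] are restrictive in two ways. First, by (8), the exact factorization forces every pivot rejected by the threshold test to be exactly zero. Second, a fixed tolerance and stationary limit points make $J$ finite, so the limit in (b) is then vacuous. The bounds of Lemma 4.1 and case $(\beta)$ do not rely on this finiteness.

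## 5 Vanishing Tolerances

To have infinitely many complete runs while approaching stationary points, one must use tolerances $\varepsilon_j$ that tend to zero along $J$. Proposition 4.1 is false in that setting.

**Example 5.1** For $x=(\xi_1,\xi_2)^T$, let $f(x)=\xi_1\xi_2+\max\{0,\|x\|^2-1\}^3$ and $x_0=(2,0)^T$. The level set is compact and contains the unit ball, on which

$$
\nabla^2f(x)=A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \lambda_{\min}[A]=-1.
$$

For $j\ge1$ take $\varepsilon_j=2^{-j}$ and $x_j=-2^{-j}(\sin\theta_j,\cos\theta_j)^T$, where $\delta_j=\sin2\theta_j$ satisfies $|\delta_j|\le1/2$. The iterates tend to the nondegenerate stationary point $0$. At $x_j$ we have $b=2^{-j}(\cos\theta_j,\sin\theta_j)^T$ and $b^TAb=\delta_j\|b\|^2$.

- Let $\theta_j=0$. Under either test, step 1 is a breakdown, and the run is complete with $R=L=I$ and $B=A$. Then $d_j^TAd_j=-\|Ab\|^2=-4^{-j}\to0$, so (b) fails.
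- Let $\delta_j\downarrow0$, with the exact test. Since $\|r_2\|^2=(\delta_j^{-2}-1)\|b\|^2\ge\varepsilon_j^2$, two CG steps are performed. From $\det B=\det A=-1$ we get $B=\operatorname{diag}(\delta_j,-1/\delta_j)$. Then $\|d_j\|^2\ge|d_j^TAd_j|=1/\delta_j$, so boundedness fails.

Two further Hessian–vector products remove both defects.

**Proposition 5.1** *Let Assumption 2.2 hold, with arbitrary tolerances $\varepsilon_j>0$ and either pivot test. Define $J$ and $d_j$ as in Proposition 4.1. For $j\in J$ put*

$$
u=\frac{d_j}{\|d_j\|},\qquad t=\frac{\|A_ju\|}{\|A_j^2u\|},\qquad \tilde d_j=\pm(u-tA_ju),
$$

*with the sign chosen so that $\nabla f(x_j)^T\tilde d_j\le0$. Then, with the constants in (1),*

$$
\|\tilde d_j\|\le2,\qquad \tilde d_j^TA_j\tilde d_j\le-\frac{\sigma^2}{M}.
$$

*In particular, $\{\tilde d_j\}_{j\in J}$ satisfies Assumption 2.1.*

**Proof** Write $A=A_j$. Since $\|Au\|^2=u^TA^2u\le\|A^2u\|$, we have $t\|Au\|\le1$, and so $\|\tilde d_j\|\le2$. Moreover $t\ge1/M$, and $u^TAu<0$ by Lemma 4.1(i). Hence

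$$
\tilde d_j^TA\tilde d_j\le-2t\|Au\|^2+t^2\|Au\|\,\|A^2u\|=-t\|Au\|^2\le-\frac{\sigma^2}{M}. \qquad\square
$$

**Observation 5.1** The correction stores only $u$ and $A_ju$. The product $A_j^2u$ is needed only for its norm and can be formed in the solver's workspace. Suppose also that $J$ contains all sufficiently large $j$ for which $A_j$ has a negative eigenvalue. Then setting $\tilde d_j=0$ outside $J$ gives Assumption 2.1 along the entire sequence.

## 6 Conclusions

The main result of [6] follows from the CG recurrence, written as $R=WL^T$, and from elementary estimates on one column of $WF$. The argument allows several breakdowns and gives bounds with no explicit dependence on $n$. When the tolerance tends to zero, the original direction can violate Assumption 2.1, whereas the corrected one satisfies it. As in [6], all these statements concern complete runs in exact arithmetic.

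## References

1. McCormick, G.P.: A modification of Armijo's step-size rule for negative curvature. Math. Program. **13**, 111–115 (1977)
2. Moré, J.J., Sorensen, D.C.: On the use of directions of negative curvature in a modified Newton method. Math. Program. **16**, 1–20 (1979)
3. Lucidi, S., Rochetich, F., Roma, M.: Curvilinear stabilization techniques for truncated Newton methods in large scale unconstrained optimization. SIAM J. Optim. **8**, 916–939 (1998)
4. Gould, N.I.M., Lucidi, S., Roma, M., Toint, P.L.: Exploiting negative curvature directions in linesearch methods for unconstrained optimization. Optim. Methods Softw. **14**, 75–98 (2000)
5. Fasano, G., Roma, M.: Iterative computation of negative curvature directions in large scale optimization. Comput. Optim. Appl. **38**, 81–104 (2007)
6. De Leone, R., Fasano, G., Roma, M., Sergeyev, Y.D.: Iterative grossone-based computation of negative curvature directions in large-scale optimization. J. Optim. Theory Appl. (2020). https://doi.org/10.1007/s10957-020-01717-7
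7. De Leone, R., Fasano, G., Sergeyev, Y.D.: Planar methods and grossone for the conjugate gradient breakdown in nonlinear programming. Comput. Optim. Appl. **71**, 73–93 (2018)
8. Fasano, G., Piermarini, C., Roma, M.: Exploiting effective negative curvature directions via SYMMBK algorithm, in Newton–Krylov methods. Comput. Optim. Appl. (2025). https://doi.org/10.1007/s10589-025-00650-7
9. Paige, C.C., Saunders, M.A.: Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. **12**, 617–629 (1975)
10. Ansari-Önnestam, A., Forsgren, A., Gill, P.E.: On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization. arXiv:2610.31110 (2026)
11. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Stand. **49**, 409–436 (1952)
12. Luenberger, D.G.: Hyperbolic pairs in the method of conjugate gradients. SIAM J. Appl. Math. **17**, 1263–1267 (1969)
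13. Fasano, G.: Conjugate gradient (CG)-type method for the solution of Newton's equation within optimization frameworks. Optim. Methods Softw. **19**, 267–290 (2004)
14. Olivares, A., Moguerza, J.M.: Improving directions of negative curvature in an efficient manner. Ann. Oper. Res. **166**, 183–201 (2009)
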